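# Distributed Stochastic Non-Convex Optimization with Stragglers: Momentum-Based Variance Reduction in Optimal Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Khanduri et al. showed that momentum-based variance reduction finds an $\epsilon$-stationary point of an average of $K$ non-convex functions with $\tilde O(K^{-1}\epsilon^{-3})$ gradient computations per worker. Their algorithms wait for the slowest worker in every iteration. We remove this requirement and determine the optimal running time, up to absolute constants, for every collection of computation times and communication latencies. Suppose worker $k$ needs time $h_k$ to process a sample, and the result reaches the server after total time $\tau_k\ge h_k$. The minimax time is then
$$\Theta\Big(\tau_{\max}+\frac{\tau_{\rm eff}L\Delta}{\epsilon^2}+\frac{\bar h}{K}\Big(\frac{L\Delta\sigma}{\epsilon^3}+\frac{\sigma^2}{\epsilon^2}\Big)\Big).$$
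Here $L,\sigma,\Delta$ bound the smoothness, noise and initial gap, $\bar h$ is the mean computation time, and $\tau_{\rm eff}$ is an explicit effective delay. The effective delay is at most twice the mean delay and can be smaller by an unbounded factor. The upper bound is attained by a single-loop algorithm that needs no large batches, bounded gradients or similarity between local objectives. The lower bound holds for all randomized protocols, including those with local steps.

## I. Introduction

Consider a server node (SN) and $K$ worker nodes (WNs) that cooperate to solve
$$\min_{x\in\mathbb R^d}\Big\{f(x):=\frac1K\sum_{k=1}^Kf^{(k)}(x)\Big\}.\tag{1}$$
The functions $f^{(k)}$ may be non-convex, and only WN $k$ can compute stochastic gradients of $f^{(k)}$. The goal is a point with $\mathbb E\|\nabla f(x)\|\le\epsilon$.

The AD-STORM and D-STORM algorithms of Khanduri et al. [1] reach this goal in $\tilde O(K^{-1}\epsilon^{-3})$ iterations, a linear speedup in $K$. Each iteration, however, lasts as long as the slowest WN takes to respond. A single WN that is $K$ times slower than the others cancels the speedup. That WN cannot be dropped, because it holds a part of the objective that nobody else has. This paper determines how much slow and distant WNs must cost.

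### A. Related Work and Contributions

*1) Centralized Algorithms:* Recursive gradient estimators [2] lead to $O(\epsilon^{-3})$ complexity under mean-square smoothness [3]. STORM [4] and Hybrid-SGD [5] are single-loop momentum versions. The exponent is optimal [6], and it can be attained without tuning or bounded gradients [7].

*2) Distributed Algorithms:* The logarithm and the gradient bound in [1] are known to be removable [8]. STEM [9] reduces the number of rounds to $\tilde O(\epsilon^{-2})$. Random partial participation is treated in [10], and unequal noise levels in [11]. These works count samples or rounds.

Tyurin and Richtárik [12] studied elapsed time with unequal computation times. For different local objectives, their Malenia SGD takes time $O(\tau_{\max}\epsilon^{-2}+\bar hK^{-1}\epsilon^{-4})$. This is optimal when only the average $f$ is assumed smooth. Ringleader ASGD [13] attains the same order asynchronously, and [14] examines the gap between equal and different local objectives. Rennala MVR [15] adds momentum-based variance reduction, but with a common data distribution and no latency. Guarantees involving average delays appear in [16], [17], for methods without variance reduction and under other assumptions.

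The table gives the resulting times for fixed $L,\sigma,\Delta$.

| Method | Time |
|---|---|
| AD-STORM, D-STORM [1] | $\tilde O(\tau_{\max}K^{-1}\epsilon^{-3})$ |
| STEM [9] | $\tilde O(\tau_{\max}\epsilon^{-2}+h_{\max}K^{-1}\epsilon^{-3})$ |
| [12], [13] (no latency, mean-square smoothness not needed) | $O(\tau_{\max}\epsilon^{-2}+\bar hK^{-1}\epsilon^{-4})$ |
| This paper | $\Theta(\tau_{\max}+\tau_{\rm eff}\,\epsilon^{-2}+\bar hK^{-1}\epsilon^{-3})$ |

Our contributions are as follows.

- We give an algorithm, F-STORM, whose running time depends on the delays only through $\tau_{\rm eff}$ and a one-time cost $\tau_{\max}$.
- We prove a matching lower bound for every fixed collection $(h_k,\tau_k)_{k\le K}$.
- We show that neither the maximum nor the mean delay is the correct parameter. For $\tau_k=K/k$ they are $K$ and $\Theta(\log K)$, whereas $\tau_{\rm eff}=\Theta(\sqrt{\log\log K})$.

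Several ingredients are borrowed. The momentum recursion is from [4], [5], and storing one gradient per component goes back to [18]. Evaluating gradients at predicted iterates appears in [19], and error feedback in [20]. Our analysis of their combination uses a classical Littlewood–Paley argument. The lower bound builds on chain functions [21], their division among distant machines [22], and hidden random directions [23]. To our knowledge, the effective delay, the bias bound of Lemma IV.3 and the multiscale instance of Section V are new.

### B. Paper Organization

Section II states the model. Sections III and IV present and analyze F-STORM. Section V proves the lower bound, and Section VI concludes. The appendices contain the remaining proofs.

### C. Notations

We write $[K]=\{1,\dots,K\}$ and use $\|\cdot\|$ for Euclidean and operator norms. The letters $c,C$ denote positive absolute constants that may change between lines. The means of the $h_k$ and the $\tau_k$ are $\bar h$ and $\bar\tau$.

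## II. Problem Formulation

Let $K\ge2$. WN $k$ computes estimates $G^{(k)}(x;\xi)$ of $\nabla f^{(k)}(x)$, for example gradients of sample functions. All samples $\xi\sim\mathcal D^{(k)}$ are independent.

**Assumption 1** (Mean-square smoothness). For all $k,x,y$,
$$\mathbb E\|G^{(k)}(x;\xi)-G^{(k)}(y;\xi)\|^2\le L^2\|x-y\|^2 .$$

**Assumption 2** (Mean, variance and gap). For all $k,x$,
$$\mathbb E\,G^{(k)}(x;\xi)=\nabla f^{(k)}(x),\qquad \mathbb E\|G^{(k)}(x;\xi)-\nabla f^{(k)}(x)\|^2\le\sigma^2 .$$
The initial point satisfies $f(x_0)-\inf f\le\Delta$.

The smoothness condition in [1] is displayed with a first moment, but its proofs use the second moment as above. By Jensen's inequality, each $f^{(k)}$ is $L$-smooth.

**Definition II.1** (Protocol). A *job* evaluates $G^{(k)}(\cdot;\xi)$ at two points with one fresh sample. Starting from time $0$, WN $k$ runs jobs one at a time. A job started at time $t$ finishes at $t+h_k$, where $h_k>0$. It becomes visible to the other nodes at $t+\tau_k$, where $\tau_k\ge h_k$. Each node's decisions may depend on a shared random seed, its own finished jobs and the jobs visible to it. The SN returns a point $x_a$ at time $T$.

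Thus $\tau_k-h_k$ is the communication latency, which we charge to the uplink. Other computations are free. The setting of [1] is $h_k=\tau_k=1$.

**Definition II.2** (Time complexity). $T^\star(\epsilon)$ is the infimum of the times $T$ for which some protocol achieves $\mathbb E\|\nabla f(x_a)\|\le\epsilon$ on every instance, in every dimension, that satisfies Assumptions 1 and 2.

**Definition II.3** (Effective delay). WN $k$ has *class* $j\in\mathbb Z$ if $2^{j-1}<\tau_k\le2^j$. Let
$$A_j=2^j\cdot\frac{\text{number of WNs of class }j}{K}.$$
Let $\mathcal E_r$ be the family of unions of at most $4^r$ intervals, each containing at most $r+1$ integers. Define
$$\tau_{\rm eff}=\mathcal N(A):=\max_{r=0,1,\dots}\ \max_{E\in\mathcal E_r}\ 2^{-r}\Big(\sum_{j\in E}A_j^2\Big)^{1/2}.\tag{2}$$

The map $\mathcal N$ is a monotone norm with $\|A\|_\infty\le\mathcal N(A)\le\|A\|_2\le\|A\|_1$. In particular, $\tau_{\rm eff}\ge\tau_{\max}/K$. The next lemma, proved in Appendix A, compares it with simpler quantities.

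**Lemma II.1.** Let $\tau_\star=\max_{s>0}s\,|\{k:\tau_k\ge s\}|/K$. Then
$$\tau_\star/2\le\tau_{\rm eff}\le\min\big\{2\bar\tau,\ C\tau_\star\sqrt{\log\log(4K)}\big\}.$$
If $K$ is a power of two and $\tau_k=K/k$, then $\tau_\star=1$ and $\tau_{\rm eff}=\Theta(\sqrt{\log\log(4K)})$.

## III. Forecasting Distributed Algorithm: F-STORM

In Sections III and IV we rescale time by a power of two so that all $h_k\ge1$. This rescales $\tau_{\rm eff}$ by the same factor. Since now $\sum_{j\ge0}2^{-j}A_j=1$, we have $\tau_{\rm eff}\ge1/2$. The SN takes one step per unit of time. For a WN $k$ of class $j$, put
$$m_k=\lceil4h_k\rceil\le\min\{5h_k,\,2^{j+2}\},\qquad D_k=2^{j+3}.$$

### A. A Delay-Compensated Gradient Estimator

At time $t$, the SN forecasts $x_{t+D_k}$ by $y_t^{(k)}=2x_t-x_{t-D_k}$. Using the gradient at the forecast leaves the error
$$b_t^{(k)}=\nabla f^{(k)}(x_t)-\nabla f^{(k)}(y^{(k)}_{t-D_k}).$$
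This error can be measured $D_k$ steps later, and we then add it back:
$$\nabla f^{(k)}(y^{(k)}_{t-D_k})+\nabla f^{(k)}(x_{t-D_k})-\nabla f^{(k)}(y^{(k)}_{t-2D_k})=\nabla f^{(k)}(x_t)-\big(b_t^{(k)}-b^{(k)}_{t-D_k}\big).\tag{3}$$

To estimate the left side, WN $k$ tracks its gradient along both paths $z\in\{x,y^{(k)}\}$. Write $m=m_k$ and $G=G^{(k)}$, and let *block* $i\ge1$ be $\{(i-1)m+1,\dots,im\}$. Given $\gamma>0$, set
$$\alpha_k=\min\{1,\gamma m_k\},\qquad a_i=\max\{\alpha_k,1/i\}.$$
For each path and block, draw fresh samples $\xi_i,\xi_i'$ and an independent uniform index $s_i$ in the block. Define
$$v_i=G(z_{im};\xi_i)+(1-a_i)\big(v_{i-1}-G(z_{(i-1)m};\xi_i)\big),\tag{4}$$
$$\hat g^{(k)}_t[z]=v_i-m\,\mathbf 1\{s_i>t\}\big(G(z_{s_i};\xi'_i)-G(z_{s_i-1};\xi_i')\big)\quad\text{for $t$ in block $i$}.\tag{5}$$
The value of $v_0$ is irrelevant because $a_1=1$. Recursion (4) is STORM at the block endpoints, and (5) interpolates inside the block without bias. The local direction is
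$$d_t^{(k)}=\hat g^{(k)}_{t-D_k}[y^{(k)}]+\hat g^{(k)}_{t-D_k}[x]-\hat g^{(k)}_{t-2D_k}[y^{(k)}].\tag{6}$$

### B. Algorithm: F-STORM

> **Algorithm 1.** Input: an integer $T$ and parameters $\eta,\gamma>0$.
>
> 1. Put $t_0=4\max_kD_k$ and $x_t=x_0$ for all $t\le t_0+1$. Put $\eta_t=\eta(t-t_0)/T$ for $t_0<t\le T$, and $\eta_t=0$ otherwise.
> 2. At each time $im_k$, $i\ge1$, WN $k$ starts the four jobs required by (4) and (5) for its two paths. It sends the results to the SN.
> 3. At each time $t=t_0+1,\dots,T$, the SN sets $\bar d_t=\frac1K\sum_kd_t^{(k)}$ and $x_{t+1}=x_t-\eta_t\bar d_t$.
> 4. Return $x_a=x_t$ with probability $\eta_t/W$, where $W=\sum_t\eta_t$.

**Remark 1.** The schedule is feasible. The four jobs take time $4h_k\le m_k$, and all are visible by time $im_k+3h_k+\tau_k$. For $t$ in block $i$ this is at most $t+m_k+2^{j+2}\le t+D_k$. Hence all terms of (6) are available when needed. This remains true if $h_k$ and $\tau_k$ are only upper bounds.

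## IV. Analysis: F-STORM

For the analysis, continue the process after time $T$ with $\eta_t=0$. All quantities are square integrable, by induction. Put
$$\bar e_t=\bar d_t-\nabla f(x_t),\qquad\mathcal P=\sum_t\mathbb E\|x_{t+1}-x_t\|^2 .$$
Let $\nu_t^{(k)}$ be $d_t^{(k)}$ minus the left side of (3). Then $\bar e_t=\bar\nu_t-\bar b_t$, where
$$\bar\nu_t=\frac1K\sum_k\nu_t^{(k)},\qquad\bar b_t=\frac1K\sum_k\big(b_t^{(k)}-b^{(k)}_{t-D_k}\big).$$

**Lemma IV.1** (Descent Lemma). If $\eta\le1/(2L)$, then
$$\sum_t\eta_t\mathbb E\|\nabla f(x_t)\|^2\le2\Delta+\sum_t\eta_t\mathbb E\|\bar e_t\|^2-\frac{\mathcal P}{2\eta}.$$

*Proof.* Smoothness and the polarization identity give
$$f(x_{t+1})\le f(x_t)-\frac{\eta_t}2\|\nabla f(x_t)\|^2+\frac{\eta_t}2\|\bar e_t\|^2-\frac{\eta_t(1-L\eta_t)}2\|\bar d_t\|^2 .$$
Since $\eta_t\le\eta$, the last subtracted quantity is at least $\|x_{t+1}-x_t\|^2/(4\eta)$. Sum over $t$ and take expectations. ∎

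**Lemma IV.2** (Error Contraction).
$$\sum_t\eta_t\mathbb E\|\bar\nu_t\|^2\le C\frac{\bar h\sigma^2}K(\gamma W+\eta)+C\eta L^2\Big(\tau_{\rm eff}^2+\frac{\bar h}{K\gamma}\Big)\mathcal P.$$

*Proof.* Fix $k$ and a path $z$. Let $P_i$ be the sum of $\mathbb E\|z_s-z_{s-1}\|^2$ over $s$ in block $i$. For either path, $\sum_iP_i\le9\mathcal P$.

Let $n(x)=G(x;\xi_i)-\nabla f^{(k)}(x)$ and $u_i=v_i-\nabla f^{(k)}(z_{im})$. By (4),
$$u_i=(1-a_i)u_{i-1}+\varepsilon_i,\qquad\varepsilon_i=a_in(z_{im})+(1-a_i)\big(n(z_{im})-n(z_{(i-1)m})\big).$$
For $t$ in block $i$, write $\hat g_t^{(k)}[z]-\nabla f^{(k)}(z_t)=u_i+\omega_t$.

Order the blocks of all WNs by starting time, breaking ties by $k$. The points $z_s$ with $s\le im$ are determined by earlier blocks. Given those blocks, $\varepsilon_i$ has mean zero. So does $\omega_t$, because the term subtracted in (5) has conditional mean $\nabla f^{(k)}(z_{im})-\nabla f^{(k)}(z_t)$. With $U_i=\mathbb E\|u_i\|^2$, the assumptions and Cauchy–Schwarz give
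$$\mathbb E\|\omega_t\|^2\le mL^2P_i,\qquad U_i\le(1-a_i)^2U_{i-1}+2a_i^2\sigma^2+2mL^2P_i .$$

Since $1/a_i-1/a_{i-1}\le1$, we have $(1-a_i)a_{i-1}\le a_i$, and hence $(1-a_i)^2a_{i-1}+a_i^2\le a_i$. Therefore $U_i'=\max\{U_i-2\sigma^2a_i,0\}$ satisfies
$$U_1'=0,\qquad U'_i\le(1-\alpha_k)U'_{i-1}+2mL^2P_i .$$
It follows that $\sum_iU_i'\le18mL^2\mathcal P/\alpha_k$. Each block has $m$ indices and $a_i\le\alpha_k+m/t$, so
$$\mathbb E\|u_i+\omega_t\|^2\le4\sigma^2(\alpha_k+m/t)+r_t,\qquad r_t\ge0,\quad\sum_tr_t\le54m^2L^2\mathcal P/\alpha_k .$$

The vector $\nu_t^{(k)}$ is a signed sum of three such errors. For $t>t_0$ their indices are at least $t/2$. Also $\sum_t\eta_t/t\le\eta$ and $1/\alpha_k\le1+1/(\gamma m_k)$. Thus
$$\sum_t\eta_t\mathbb E\|\nu_t^{(k)}\|^2\le C\sigma^2m_k(\gamma W+\eta)+C\eta L^2\big(m_k^2+m_k/\gamma\big)\mathcal P.\tag{7}$$

Each $\nu_t^{(k)}$ is a deterministic linear combination of martingale differences belonging to blocks of WN $k$. The errors of different WNs are therefore orthogonal, and $\mathbb E\|\bar\nu_t\|^2=K^{-2}\sum_k\mathbb E\|\nu_t^{(k)}\|^2$.

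Finally, $\sum_km_k\le5K\bar h$. If $J$ is the largest occupied class, then $2^J/K\le A_J$, so
$$\frac1{K^2}\sum_km_k^2\le\frac{16}K\sum_{j\le J}2^jA_j\le32\|A\|_\infty^2\le32\tau_{\rm eff}^2 .$$
Summing (7) over $k$ proves the lemma. ∎

The next lemma is the main step. Adding the biases by the triangle inequality would give the mean delay. We do better because different classes have biases at different frequencies.

**Lemma IV.3** (Delay Bias). For every realization of the iterates,
$$\sum_t\|\bar b_t\|^2\le CL^2\tau_{\rm eff}^2\sum_t\|x_{t+1}-x_t\|^2 .$$

*Proof.* Let $(Sz)_t=z_{t-1}$. For a finitely supported vector sequence $z$ with Fourier transform $\hat z$, and for $i\ge0$, put
$$\|z\|_{(i)}^2=\frac1{2\pi}\int_{\Omega_i}\|\hat z(\omega)\|^2d\omega,\qquad\Omega_i=\{\pi2^{-i-1}<|\omega|\le\pi2^{-i}\}.$$
By Parseval's identity, $\|z\|_2^2:=\sum_t\|z_t\|^2=\sum_i\|z\|_{(i)}^2$.

Let $v=(1-S)x$ and $V=L\|v\|_2$. We may assume $V>0$. Let $b^{[j]}$ be the sum of $b^{(k)}/K$ over the WNs of class $j$. Both $v$ and $b^{[j]}$ are finitely supported. Define
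$$c_{ij}=\|b^{[j]}\|_{(i)}/(A_jV),$$
with $c_{ij}=0$ for empty classes. We claim that
$$\sum_{i,j}c_{ij}^2\le C_0,\qquad c_{ij}\le4\cdot2^{i-j},\tag{8}$$
where $C_0$ is an absolute constant.

Write $D=2^{j+3}$. Since $x_t-y^{(k)}_{t-D}=((1-S^D)^2x)_t$, smoothness gives
$$\|b^{[j]}\|_2\le A_jL\,\|2^{-j}(1-S^D)^2x\|_2 .$$
The sequence inside the last norm is obtained from $v$ by a Fourier multiplier of modulus
$$2^{-j}\frac{|1-e^{\mathrm iD\omega}|^2}{|1-e^{\mathrm i\omega}|}\le2^{-j}\min\Big\{D^2|\omega|,\frac{2\pi}{|\omega|}\Big\}\le64\min\Big\{2^j|\omega|,\frac1{2^j|\omega|}\Big\}.$$
The sum over $j$ of the squares of these bounds is bounded uniformly in $\omega$. This proves the first part of (8).

Smoothness and $\|(1-S)y^{(k)}\|_2\le3\|v\|_2$ give $\|(1-S)b^{[j]}\|_2\le4\cdot2^{-j}A_jV$. On $\Omega_i$ we have $|1-e^{\mathrm i\omega}|\ge2^{-i}$. This proves the second part.

On $\Omega_i$ we also have $|1-e^{\mathrm iD\omega}|\le8\pi\min\{1,2^{j-i}\}$. Hence
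$$\|\bar b\|_{(i)}\le CV\sum_j\min\{1,2^{j-i}\}A_jc_{ij}.\tag{9}$$
Let $p_i=C_0^{-1}\sum_jc_{ij}^2$, so that $\sum_ip_i\le1$. Indices with $p_i=0$ contribute nothing. For the others, define the integer $r_i\ge0$ by $16^{-r_i-1}<p_i\le16^{-r_i}$, and put
$$I_i=\{i,\dots,i+2r_i+1\},\qquad M_i=\sum_{j\in I_i}A_j^2 .$$
Split the sum in (9) into three parts.

- The terms $j<i$ contribute at most $C\|A\|_\infty\sqrt{p_i}$, because the weights are geometric.
- The terms $j>i+2r_i+1$ contribute at most $C\|A\|_\infty4^{-r_i}\le C\|A\|_\infty\sqrt{p_i}$, by (8).
- The terms $j\in I_i$ contribute at most $C\sqrt{p_iM_i}$, by Cauchy–Schwarz.

Therefore
$$\|\bar b\|_2^2\le CV^2\Big(\tau_{\rm eff}^2+\sum_ip_iM_i\Big).\tag{10}$$

By (2), the sum of $A_j^2$ over any $n$ disjoint intervals of $r+1$ integers is at most $\lceil n/4^r\rceil4^r\tau_{\rm eff}^2\le(n+4^r)\tau_{\rm eff}^2$. Let $n_r$ be the number of indices with $r_i=r$. Partition these indices by their residue modulo $2(r+1)$. Within one residue class the sets $I_i$ are disjoint, and each consists of two intervals of $r+1$ integers. Hence
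$$\sum_{i:\,r_i=r}M_i\le\big(2n_r+2(r+1)4^r\big)\tau_{\rm eff}^2 .$$
Since $\sum_rn_r16^{-r}\le16$,
$$\sum_ip_iM_i\le\Big(32+2\sum_{r\ge0}(r+1)4^{-r}\Big)\tau_{\rm eff}^2\le36\,\tau_{\rm eff}^2 .$$
Substituting into (10) completes the proof. ∎

**Theorem IV.4.** There is an absolute constant $C_\star$ with the following property. Under Assumptions 1 and 2, let $T\ge128\tau_{\max}$ and
$$\eta=\min\Big\{\frac1{C_\star L\tau_{\rm eff}},\ \Big(\frac{\Delta K^2}{L^2\sigma^2\bar h^2T}\Big)^{1/3}\Big\},\qquad\gamma=\frac{C_\star^2\eta^2L^2\bar h}K,$$
where the second entry is $+\infty$ if $\sigma=0$. Then F-STORM satisfies
$$\mathbb E\|\nabla f(x_a)\|^2\le C\Big[\Big(\frac{\bar hL\Delta\sigma}{KT}\Big)^{2/3}+\frac{\bar h\sigma^2}{KT}+\frac{\tau_{\rm eff}L\Delta}T\Big].$$

*Proof.* By Lemmas IV.2 and IV.3, for an absolute constant $C'$,
$$\sum_t\eta_t\mathbb E\|\bar e_t\|^2\le C'\frac{\bar h\sigma^2}K(\gamma W+\eta)+C'\eta L^2\Big(\tau_{\rm eff}^2+\frac{\bar h}{K\gamma}\Big)\mathcal P .$$
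Take $C_\star=\max\{4,2\sqrt{C'}\}$. Then $\eta\le1/(2L)$, and the coefficient of $\mathcal P$ is at most $2C'/(C_\star^2\eta)\le1/(2\eta)$. The negative term in Lemma IV.1 absorbs it.

Since $t_0<64\tau_{\max}\le T/2$, we have $W\ge\eta T/8$. Dividing by $W$ gives
$$\mathbb E\|\nabla f(x_a)\|^2\le\frac{16\Delta}{\eta T}+C\frac{\eta^2L^2\sigma^2\bar h^2}{K^2}+C\frac{\bar h\sigma^2}{KT}.$$
Substituting $\eta$ proves the theorem. ∎

**Corollary 1.** For every $\epsilon>0$ we have $T^\star(\epsilon)\le C\,\mathcal T(\epsilon)$, where
$$\mathcal T(\epsilon)=\tau_{\max}+\frac{\tau_{\rm eff}L\Delta}{\epsilon^2}+\frac{\bar h\sigma^2}{K\epsilon^2}+\frac{\bar hL\Delta\sigma}{K\epsilon^3}.$$

*Proof.* Make each term in Theorem IV.4 at most $\epsilon^2/3$ and apply Jensen's inequality. ∎

**Remark 2.** For $h_k=\tau_k=1$ and small $\epsilon$, this recovers the complexity of [1] without its logarithm. Now let one WN have $h_k=\tau_k=K$, and take $K\asymp1/\epsilon$ and $L=\sigma=\Delta=1$. Then $\bar h$ and $\tau_{\rm eff}$ are $O(1)$, and F-STORM needs time $O(\epsilon^{-2})$. Each earlier bound in the table is of order at least $\epsilon^{-3}$.

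## V. A Matching Lower Bound

The main task is to show that the term $\tau_{\rm eff}L\Delta/\epsilon^2$ is necessary. The notation of Sections III and IV is not used in this section, and $x_0=0$.

### A. The Hard Instance

Call the $\lfloor K/2\rfloor$ WNs with the smallest $\tau_k$ *lock nodes* and the others *key nodes*. Let $\phi_jK$ be the number of key nodes of class $j$. The following lemma, proved in Appendix A, extracts the relevant scales from (2).

**Lemma V.1.** There exist a number $u\ge\tau_{\rm eff}/48$, a set $\mathcal J$ of classes partitioned into groups $g$, and weights $\beta_j>0$ with $\sum_{j\in\mathcal J}\beta_j^2=1$, such that the following holds. Each $\mu_j:=2^j/u$ with $j\in\mathcal J$ is a power of two and at least $2$. With
$$\lambda_g=\min_{j\in g}\mu_j,\qquad s_g^2=\sum_{j\in g}\beta_j^2,\qquad R_j=\beta_j\mu_j,$$
every $j\in g$ satisfies
$$1\le R_j\le2\lambda_g,\qquad\frac{\beta_j}{s_g\mu_j}\le\phi_j.\tag{11}$$

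Fix integers $N,M\ge1$. A point $X$ consists of a *clock* $a\in\mathbb R$ and the following blocks in $\mathbb R^M$:

- *links* $x_n$, for $n\in[N]$;
- *keys* $y_{gi}$, for each group $g$ and $1\le i\le\lceil N/\lambda_g\rceil$;
- *passes* $w_{jl}$, for each $j\in\mathcal J$ and $1\le l\le\lceil N/\mu_j\rceil$.

Each block has a *secret* unit vector, denoted $\theta_n$, $\theta'_{gi}$ or $\theta''_{jl}$ respectively. The lock nodes will reveal a link only when shown its keys, and they reveal passes as links are switched on. The key nodes will reveal a key only when shown a recent pass. Progress therefore needs repeated round trips.

Fix a smooth nondecreasing $\psi:\mathbb R\to[0,1]$ with $\psi=0$ on $(-\infty,2]$ and $\psi=1$ on $[3,\infty)$. For scalar $t$, and for $v$ in any Euclidean space, let
$$B(v)=1-\psi(\|v\|),\qquad\chi(v)=B(6v),\qquad\rho(v)=v\int_0^1B(sv)\,ds,$$
$$\Phi(t)=15\arctan t,\qquad\Psi(t)=\int_0^t\psi(s+1)\,ds .$$
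Thus $\chi(v)=1$ for $\|v\|\le1/3$ and $\chi(v)=0$ for $\|v\|\ge1/2$.

Given constants $\kappa,C_1,C_2,R$, set $q_0=1$ and $q_{N+1}=0$, and for $n\in[N]$ define
$$\zeta_n=R\langle\theta_n,\rho(x_n/R)\rangle,\qquad q_n=\psi(\zeta_n),$$
$$Q_n=\sum_gs_g^2\,\chi\big(y_{g,\lceil n/\lambda_g\rceil}/s_g-\theta'_{g,\lceil n/\lambda_g\rceil}\big),$$
$$\Gamma_n=B(8(a-n))\,\psi(4Q_n),\qquad\pi_n=q_{n+1}+q_{n-1}\Gamma_n .$$
All sums over $n$ below run over $[N]$. The clock and the passes are controlled by
$$P=\Big[\Big(a-1-\sum_nq_n\Big)^2+\Big(1+\sum_nq_n(1-q_n)\Big)^2\Big]^{1/2},$$
$$\Pi=\sum_{j,l}\frac{\|w_{jl}\|^2}{2\mu_j}-\sum_nq_n\sum_j\beta_j^2\big\langle\theta''_{j,\lceil n/\mu_j\rceil},\,\rho(w_{j,\lceil n/\mu_j\rceil}/R_j)\big\rangle .$$
The lock function is
$$H=\frac{\|y\|^2}2+\kappa\Big(\frac{\|x\|^2}2-\sum_n\pi_n\Phi(\zeta_n)\Big)+C_1(P+\Pi)-C_2\sum_n\Psi(\zeta_n).$$

For $j\in g$ and a key $(g,i)$, let $l=\lceil i\lambda_g/\mu_j\rceil-1$. Put $\chi_{ji}=1$ if $l=0$, and $\chi_{ji}=\chi(w_{jl}/R_j-\theta''_{jl})$ otherwise. The key function of class $j$ is
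$$V_j=-\frac{\beta_j^2R_j}{s_g}\sum_iB(a/\lambda_g-i)\,\chi_{ji}\,\langle\theta'_{gi},\rho(y_{gi}/R_j)\rangle .$$

Each lock node holds $KH/\lfloor K/2\rfloor$. Each key node of class $j\in\mathcal J$ holds $V_j/\phi_j$. The other WNs hold zero. All gradients are exact, and the average objective is $F=H+\sum_jV_j$.

### B. Analysis: Lower Bound

**Lemma V.2.** There are absolute constants $\kappa,C_1,C_2,R>0$ such that, for all choices of the secrets:

(i) $\|\nabla^2H\|\le C$ and $\|\nabla^2V_j\|\le C\phi_j$, so every WN holds a $C$-smooth function;

(ii) $F(0)-\inf F\le CN$;

(iii) if $\|\nabla F(X)\|\le\kappa/2$, then $\zeta_N>3$.

The proof is in Appendix B.

**Lemma V.3.** Let $T<Nu/4$, and let the secrets be independent and uniform on the unit sphere. If $M$ is large enough, the output of any protocol at time $T$ has $\zeta_N<1$ with probability at least $1/2$.

*Proof.* Assign *release times* to the secrets:
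$$\text{link }n:\ \frac{nu}4,\qquad\text{key }(g,i):\ \frac{i\lambda_gu}4,\qquad\text{pass }(j,l):\ \frac{((l-1)\mu_j+1)u}4 .$$
Say that a point *misses* these secrets if, respectively,
$$\zeta_n<1,\qquad\|y_{gi}/s_g-\theta'_{gi}\|>\tfrac12,\qquad\|w_{jl}/R_j-\theta''_{jl}\|>\tfrac12 .$$
These are open conditions.

*Masked functions.* Obtain $H^t$ from $H$ by replacing $\zeta_n$ with $0$ for every link unreleased at time $t$, and deleting the unreleased keys from every $Q_n$. The secret of an unreleased pass is multiplied only by values $q_n$ of unreleased links. Hence $H^t$ depends only on released secrets.

Suppose that $X$ misses every unreleased secret, and let link $n$ be unreleased. Then $q_n=q_{n+1}=\Psi(\zeta_n)=0$. Every key appearing in $Q_n$ has $i\lambda_g\ge n$ and is therefore unreleased. So $Q_n=0$ and $\pi_n=0$. It follows that $H=H^t$ near $X$.

Obtain $V_j^t$ from $V_j$ by deleting the summands whose pass is unreleased at time $t$. Then $V_j=V_j^t$ near any point that misses all unreleased passes.

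Consider a remaining summand, with key $(g,i)$ and pass index $l\ge0$. It satisfies $(l-1)\mu_ju/4\le t$ and $i\lambda_g\le(l+1)\mu_j$. The key's release time is therefore at most
$$t+\mu_ju/2=t+2^{j-1}<t+\tau_k\tag{12}$$
for every WN $k$ of class $j$.

*The masked run.* Run the protocol, but answer a job started at time $t$ using $H^t$ or $V_j^t$. Fix a secret with release time $t^*$.

If it belongs to a link or a pass, it enters no answer to a job started before $t^*$. If it belongs to a key, it can enter such an answer only at a key node. By (12), that job and all later jobs of that node remain invisible to every other node until after $t^*$.

By induction on starting times, changing the secret therefore leaves the following unchanged:

- the jobs that lock nodes start before $t^*$;
- the output, if $T<t^*$;
- for a pass, the jobs that key nodes start before $t^*$.

For fixed $v$ and uniform $\theta$ we have $\mathbb E\langle\theta,v\rangle^2=\|v\|^2/M$. Since $\|\rho\|\le3$, a point independent of $\theta_n$ has $\zeta_n\ge1$ with probability at most $9R^2/M$. The event $\|v-\theta\|\le1/2$ implies $\langle\theta,v/\|v\|\rangle^2\ge3/4$, so it has probability at most $4/(3M)$.

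At most $\sum_k(1+T/h_k)$ jobs start by time $T$, and the number of secrets does not depend on $M$. For large $M$, a union bound shows that the following all hold with probability at least $1/2$:

- every query of a lock node misses all secrets unreleased at that time;
- every query of a key node misses all passes unreleased at that time;
- the output misses link $N$, which is unreleased at time $T$.

On this event the masked and true runs coincide, again by induction on starting times. ∎

For the leading noise term we use a published construction.

**Lemma V.4** (Arjevani et al. [6, Section 4]). There is an absolute constant $C_A$ such that, for every integer $N\ge8$ and every $p\in(0,1]$, there is a distribution over functions $\hat F$ with unbiased gradient estimators $\hat G$ having the following properties.

(i) $\hat F$ is $C_A$-smooth and $\hat F(0)-\inf\hat F\le C_AN$.

(ii) $\hat G$ has variance at most $C_A^2/p$ and satisfies Assumption 1 with constant $C_A/\sqrt p$.

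(iii) Any randomized algorithm making at most $N/(8p)$ two-point queries, each with a fresh sample, returns a point with $\|\nabla\hat F\|\ge1/2$ with probability at least $1/2$.

**Theorem V.5.** There is an absolute constant $c>0$ such that, for every $K\ge2$, all times $0<h_k\le\tau_k$, all $L,\Delta>0$ and $\sigma\ge0$, and every $0<\epsilon\le c\sqrt{L\Delta}$,
$$T^\star(\epsilon)\ge c\,\mathcal T(\epsilon).$$

*Proof.* It suffices to treat the four terms separately.

*(a) The term $\tau_{\max}$.* Give every WN the scalar function $Lx^2/2$, and add $\pm2K\epsilon x$ at a WN with the largest delay. The gap is $2\epsilon^2/L\le\Delta$. Before time $\tau_{\max}$, the output does not depend on the sign. The average of $|Lx\pm2\epsilon|$ over the two signs is at least $2\epsilon$.

*(b) The term $\tau_{\rm eff}L\Delta/\epsilon^2$.* Replace each local function $U$ of Section V-A by $c_1L\ell^2U(X/\ell)$. By Lemma V.2(i), a small absolute $c_1$ makes all of them $L$-smooth. Choose $\ell$ so that $c_1L\ell\kappa/2=4\epsilon$. By Lemma V.2(ii), the gap is at most $\Delta$ for $N=\lfloor c_2L\Delta/\epsilon^2\rfloor$ with a small absolute $c_2$. The condition on $\epsilon$ ensures $N\ge1$.

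If $T<Nu/4$, Lemmas V.2(iii) and V.3 give $\mathbb E\|\nabla f(x_a)\|\ge2\epsilon$ for some choice of the secrets. Now use $u\ge\tau_{\rm eff}/48$.

For the remaining terms we may assume $\sigma>0$.

*(c) The term $\bar h\sigma^2/(K\epsilon^2)$.* Let $G^{(k)}(x;\xi)=Lx-\xi$, where $\xi$ is Gaussian with variance $\sigma^2$ and mean $\pm4\epsilon h_k/\bar h$. The sign is common to all WNs. Then $f'(x)=Lx\mp4\epsilon$, and the gap is $8\epsilon^2/L\le\Delta$.

The output depends on at most $T/h_k$ samples of WN $k$. The Kullback–Leibler divergence between the two laws of these samples is at most
$$\sum_k\frac T{h_k}\cdot\frac{(8\epsilon h_k/\bar h)^2}{2\sigma^2}=\frac{32TK\epsilon^2}{\bar h\sigma^2}.$$
If this is at most $1/2$, Pinsker's inequality bounds the total variation distance by $1/2$. The average of $\mathbb E|f'(x_a)|$ over the two signs is then at least $2\epsilon$.

*(d) The term $\bar hL\Delta\sigma/(K\epsilon^3)$.* Let $\omega_k=h_k/\bar h$ if $h_k\ge\bar h/2$, and $\omega_k=0$ otherwise. The mean of the $\omega_k$ lies in $[1/2,1]$. Put
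$$p=\Big(\frac{12C_A\epsilon}\sigma\Big)^2,\qquad\ell=\frac{\sqrt2\,\sigma}L,\qquad N=\Big\lfloor\frac{L\Delta}{17C_A\epsilon\sigma}\Big\rfloor .$$
If $N<8$, this term is at most a constant times the term in (c). If $\max_k\omega_k^2>1/p$, then $\bar h\sigma/(K\epsilon)\le Ch_{\max}/K\le C\tau_{\rm eff}$, so it is at most a constant times the term in (b). Assume that neither case occurs. Then $p\le1$, because $\max_k\omega_k\ge1$.

Let $f^{(k)}(x)=12\epsilon\ell\omega_k\hat F(x/\ell)$. Let $G^{(k)}$ be $12\epsilon\omega_k$ times the average of $\lceil\omega_k^2\rceil$ independent copies of $\hat G(x/\ell)$, and zero if $\omega_k=0$. Its variance is at most $(12C_A\epsilon)^2/p=\sigma^2$. Its squared mean-square smoothness constant is at most
$$(12C_A\epsilon/\ell)^2(\omega_k^2+1/p)\le2\sigma^2/\ell^2=L^2 .$$
The gap is at most $12\epsilon\ell C_AN\le\Delta$.

Since $\lceil\omega_k^2\rceil\le4\omega_k^2$, the protocol can be simulated with at most $\sum_k4\omega_k^2T/h_k\le4TK/\bar h$ two-point queries to $\hat G$. If this is at most $N/(8p)$, Lemma V.4 gives $\|\nabla f(x_a)\|\ge3\epsilon$ with probability at least $1/2$. Hence $T^\star(\epsilon)\ge\bar hN/(32Kp)$, which has the required order. ∎

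**Corollary 2.** For $\epsilon\le c\sqrt{L\Delta}$ we have $T^\star(\epsilon)=\Theta(\mathcal T(\epsilon))$. If also $0<\epsilon\sigma\le L\Delta$, then the linear-speedup time $O(\bar hL\Delta\sigma/(K\epsilon^3))$ is attainable if and only if
$$\tau_{\rm eff}=O\Big(\frac{\bar h\sigma}{K\epsilon}\Big)\qquad\text{and}\qquad\tau_{\max}=O\Big(\frac{\bar hL\Delta\sigma}{K\epsilon^3}\Big).$$

*Proof.* Combine Corollary 1 with Theorem V.5 and compare the four terms. ∎

## VI. Conclusion

The linear speedup of [1] does not require synchronized workers. F-STORM attains the minimax time for every collection of computation times and latencies, and Corollary 2 gives the exact conditions under which linear speedup survives.

The results have limits. The algorithm uses a horizon, bounds on $L,\sigma,\Delta$ and bounds on the response times. Unlike those of AD-STORM, its step sizes do not adapt to observed gradients. The model does not restrict bandwidth or server memory, and the lower bound needs high dimension. Unknown or time-varying delays are a natural next question.

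## Appendix A: The Effective Delay

*Proof of Lemma II.1.* Every WN of class $j$ has $\tau_k>2^{j-1}$. Hence $\|A\|_\infty\le2\tau_\star$ and $\|A\|_1\le2\bar\tau$. For $s\in(2^{j-1},2^j]$, the fraction of WNs with $\tau_k\ge s$ is at most $\sum_{i\ge j}2^{-i}A_i\le2^{1-j}\|A\|_\infty$. Hence $\tau_\star\le2\|A\|_\infty\le2\tau_{\rm eff}$.

Let $J$ be the largest occupied class. We have $A_j\le2^j$ and $\|A\|_\infty\ge2^J/K$. Summing geometrically over $j\le J-\log_2K$ gives $\|A\|_2^2\le(\log_2K+3)\|A\|_\infty^2$. Therefore
$$\tau_{\rm eff}^2\le\|A\|_\infty^2\max_r\min\{r+1,\ 4^{-r}(\log_2K+3)\}\le C\tau_\star^2\log\log(4K).$$

If $K=2^J$ and $\tau_k=K/k$, then $\tau_\star=1$, $A_0=1/K$ and $A_1=\dots=A_J=1$. So $\tau_{\rm eff}^2$ has the order of $\max_r\min\{r+1,4^{-r}J\}$, which is $\Theta(\log(J+2))$. ∎

*Proof of Lemma V.1.* Let $A'_j=2^j\phi_j$, and let $j_0$ be the smallest class of a key node. The lock nodes have class at most $j_0$, so $\|A-A'\|_1\le2^{j_0-1}$. Also
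$$\tfrac12\le\sum_{j\ge j_0}2^{-j}A_j'\le2^{1-j_0}\|A'\|_\infty .$$
The triangle inequality for $\mathcal N$ now gives $\tau_{\rm eff}\le3\mathcal N(A')$.

Obtain $A''$ from $A'$ by setting to zero the entries with $2^j<\mathcal N(A')/2$. Those entries sum to at most $\mathcal N(A')/2$. Thus $\Lambda:=\mathcal N(A'')\ge\tau_{\rm eff}/6$, and $2^j\ge\Lambda/2$ whenever $A''_j>0$. Let $u$ be the power of two in $(\Lambda/8,\Lambda/4]$. Then $u\ge\tau_{\rm eff}/48$. On the support of $A''$, the $\mu_j$ are distinct powers of two, each at least $2$.

Choose $r$ and $E$ attaining $\mathcal N(A'')$, and put $Z^2=\sum_{j\in E}(A_j'')^2=4^r\Lambda^2$. We may take the intervals forming $E$ to be disjoint. Their intersections with the support of $A''$ are the initial groups. Prune them twice.

1. Delete each $j$ with $A_j''\mu_j<Z$. This reduces the sum of squares by at most $Z^2\sum_j\mu_j^{-2}\le Z^2/3$.
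2. Delete each group whose remaining sum of squares $W_g$ is below $\Lambda^2/3$. This reduces it by at most $4^r\Lambda^2/3=Z^2/3$.

Let $\mathcal J$ be the remaining set. Its sum of squares $Z_1^2$ lies in $[Z^2/3,Z^2]$. Put $\beta_j=A_j''/Z_1$.

The first pruning gives $R_j\ge1$. Since $A_j''\le\Lambda$, we have $\beta_j\le\sqrt3\,2^{-r}$. Since $\mu_j\le2^r\lambda_g$, it follows that $R_j\le2\lambda_g$. Finally, the second pruning gives
$$\frac{\beta_j}{s_g\mu_j}=\frac{A''_ju}{2^j\sqrt{W_g}}\le\frac{\sqrt3}4\,\phi_j .\qquad∎$$

## Appendix B: Proof of Lemma V.2

The maps $B,\chi,\rho$ have first and second derivatives bounded independently of the dimension. The map $\rho$ is the identity on the ball of radius $2$. It satisfies $\|\rho(v)\|\le\min\{\|v\|,3\}$ and $\|D\rho\|\le1$.

Call a key $(g,i)$ *addressed* if $|a/\lambda_g-i|\le3$. Each group has at most seven addressed keys, and only these contribute to $V_j$ near the current point. Near any point, at most one $\Gamma_n$ is nonzero. Since $\sum_gs_g^2=1$, we have $\|\nabla Q_n\|\le C$. The Hessian of $Q_n$ is block diagonal and has norm at most $C$.

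**Proof of (iii).** The constants are chosen in the order $\kappa,C_1,C_2,R$. In this part, $C$ depends on none of them. Assume $\|\nabla F(X)\|\le\kappa/2$.

*Step 1: keys.* The term $\kappa\sum_n\pi_n\Phi(\zeta_n)$ has $y$-gradient of norm at most $C\kappa$. Choose $\kappa\le1$ so that $C\kappa+\kappa/2\le1/12$. Then
$$y_{gi}=B(a/\lambda_g-i)\sum_{j\in g}\frac{\beta_j^2}{s_g}\chi_{ji}\,D\rho(y_{gi}/R_j)\theta'_{gi}+e_{gi},\qquad\sum_{g,i}\|e_{gi}\|^2\le\frac1{144}.\tag{13}$$
Hence $\|y_{gi}\|\le s_g+\|e_{gi}\|\le2\le2R_j$, and every $D\rho$ in (13) is the identity.

By Cauchy–Schwarz,
$$\Big|\partial_a\sum_jV_j\Big|\le C\sum_gs_g\sum_{i\text{ addressed}}(s_g+\|e_{gi}\|)\le C.$$
Also $\|\nabla_wV_j\|\le C\beta_j^2/(s_gR_j)\le C\beta_j$, and different classes use different pass blocks. The $a$-derivative of $\kappa\sum_n\pi_n\Phi(\zeta_n)$ is bounded as well. Since $\nabla F$ is small, we obtain $C_1|\partial_aP|\le C$ and $C_1\|\nabla_w\Pi\|\le C$. Choose $C_1$ large enough that
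$$|\partial_aP|\le\tfrac15,\qquad\|\nabla_w\Pi\|\le\tfrac1{36}.\tag{14}$$

*Step 2: links.* Differentiating gives $\nabla_{x_n}F=\kappa x_n-\vartheta_nD\rho(x_n/R)\theta_n$, where
$$\vartheta_n=\kappa\pi_n\Phi'(\zeta_n)+C_2\Psi'(\zeta_n)+\psi'(\zeta_n)\,\delta_n .$$
Here $\delta_n$ collects the derivatives with respect to $q_n$. Since $|\Phi|<24$, $|\partial_{q_n}P|\le2$ and $|\partial_{q_n}\Pi|\le3$, we have $|\delta_n|\le48+5C_1$. Set
$$C_2=4+(48+5C_1)\|\psi'\|_\infty,\qquad R=(31+2C_2)/\kappa .$$
At every point, $|\vartheta_n|\le30+2C_2$. At our point this forces $\|x_n\|\le R$. So $\zeta_n=\langle\theta_n,x_n\rangle$ and
$$|\kappa\zeta_n-\vartheta_n|\le\kappa/2 .$$

If $2\le\zeta_n\le3$, then $\Psi'(\zeta_n)=1$ and $\vartheta_n\ge4$, a contradiction. Thus every link is either *off*, with $\zeta_n<2$ and $q_n=0$, or *on*, with $\zeta_n>3$ and $q_n=1$.

For an off link, $\vartheta_n\ge\kappa\pi_n\Phi'(\zeta_n)\ge0$. Hence $\zeta_n\ge-1/2$ and $\Phi'(\zeta_n)\ge3$. This gives $3\pi_n\le\zeta_n+1/2<3$, so $\pi_n<1$. In particular, $q_{n+1}=0$.

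Suppose that link $N$ is off, and let $n$ be the first off link. Then exactly the links $1,\dots,n-1$ are on, and $\Gamma_n=\pi_n<1$. We show that $\Gamma_n=1$.

*Step 3: clock.* Now $\partial_aP=(a-n)/\sqrt{(a-n)^2+1}$. By (14), $|a-n|\le1/4$. Hence $B(8(a-n))=1$. Also $B(a/\lambda_g-i)=1$ for $i=\lceil n/\lambda_g\rceil$ in each group. From now on, $i$ denotes this index.

*Step 4: passes.* Since $\lambda_g$ divides $\mu_j$, the pass index in $\chi_{ji}$ is $l=\lceil n/\mu_j\rceil-1$. If $l\ge1$, all $\mu_j$ links associated with this pass are on. With $v=w_{jl}/R_j$,
$$\nabla_{w_{jl}}\Pi=\beta_j\big(v-D\rho(v)\theta''_{jl}\big).$$
Its norm equals $\beta_j\|v-\theta''_{jl}\|$ if $\|v\|\le2$, and is at least $\beta_j$ otherwise. So it is at least $\beta_j/3$ for every $j$ in $\mathcal B=\{j:\chi_{ji}<1\}$. By (14), $\sum_{j\in\mathcal B}\beta_j^2\le1/144$.

By (13),
$$\|y_{gi}-s_g\theta'_{gi}\|\le\|e_{gi}\|+\frac1{s_g}\sum_{j\in g\cap\mathcal B}\beta_j^2\le\|e_{gi}\|+\Big(\sum_{j\in g\cap\mathcal B}\beta_j^2\Big)^{1/2}.$$
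Therefore $\sum_g\|y_{gi}-s_g\theta'_{gi}\|^2\le1/36$. The groups with $\|y_{gi}/s_g-\theta'_{gi}\|>1/3$ thus have total weight $\sum s_g^2\le1/4$. Hence $Q_n\ge3/4$ and $\Gamma_n=1$, a contradiction. So link $N$ is on.

**Proof of (i).** Each summand of $V_j$ is $\beta_j^2R_j/s_g$ times a product of three bounded factors. Because $R_j\le2\lambda_g$, their first and second derivatives are at most $C/R_j$ and $C/R_j^2$. At most seven summands are active, so (11) gives
$$\|\nabla^2V_j\|\le\frac{C\beta_j^2}{s_gR_j}\le C\phi_j .$$

Next regard $H-\kappa\|x\|^2/2$ as a function of $(a,\zeta,y,w)$. We check that each of its non-quadratic terms has a bounded Hessian.

- The Hessians of $\sum_n\Psi(\zeta_n)$ and $\sum_nq_{n+1}\Phi(\zeta_n)$ are tridiagonal with bounded entries.
- The sum $\sum_nq_{n-1}\Gamma_n\Phi(\zeta_n)$ locally has at most one nonzero term. Its factors are bounded, as are their gradients and Hessians.
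- For $\Pi$, the $\zeta\zeta$ part is diagonal and bounded. The $ww$ part is block diagonal with blocks of norm at most $C/\mu_j$. For fixed $j$, different passes involve disjoint sets of at most $\mu_j$ links. The mixed part for class $j$ therefore has norm at most $C\sqrt{\mu_j}\,\beta_j^2/R_j\le C\beta_j$. The whole mixed part has norm at most $C(\sum_j\beta_j^2)^{1/2}=C$.
- Write $P=\|(P_1,P_2)\|$ with $P_1=a-1-\sum_nq_n$ and $P_2=1+\sum_nq_n(1-q_n)$. Both have bounded diagonal Hessians. Any nonnegative smooth function $\varphi$ on $\mathbb R$ satisfies $(\varphi')^2\le2\|\varphi''\|_\infty\varphi$. Applying this to $\psi$ and $1-\psi$ gives $(\psi')^2\le C\psi(1-\psi)$. Hence
$$\|\nabla^2P\|\le\frac{\|\nabla P_1\|^2+\|\nabla P_2\|^2}{P}+C\le\frac{CP_2}P+C\le C.$$

Finally, the maps $x_n\mapsto\zeta_n$ act on separate blocks and have bounded first and second derivatives. The partial derivative with respect to $\zeta_n$ is $-\vartheta_n$, which is bounded everywhere. The chain rule gives $\|\nabla^2H\|\le C$.

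**Proof of (ii).** We have $F(0)=\sqrt2\,C_1$. Moreover,
$$\frac{\|y\|^2}2+\sum_jV_j\ge\sum_g\sum_{i\text{ addressed}}\Big(\frac{\|y_{gi}\|^2}2-s_g\|y_{gi}\|\Big)\ge-\frac72 .$$
Also $P\ge0$, $\Pi\ge-3N$, $|\pi_n\Phi(\zeta_n)|\le48$ and $0\le\Psi(\zeta_n)\le3R$. Hence $\inf F\ge-CN$. ∎
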